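\documentclass[aps,prx]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\sep}{\mathrm{sep}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact error exponents without quantum feed-forward\\
for the channels of Harrow, Hassidim, Leung and Watrous}
\author{Claude}
\date{Autonomous unpublished manuscript}

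\begin{abstract}
Harrow, Hassidim, Leung and Watrous found two entanglement-breaking channels that
two adaptive uses distinguish perfectly, although no finite number of parallel uses does.
Salek, Hayashi and Winter placed the parallel Chernoff exponent of this pair between
$1$ and $13.83$ bits and conjectured that it equals $1$.
We show that it equals $\log_2 6$, and that classical feed-forward does not increase it,
however much quantum memory the sender and the receiver have.

We prove three main results.
(1) For finite-dimensional channels, any measurement that the two hypotheses have in common
gives a single-letter lower bound on the error of all strategies with classical feed-forward.
The bound has the optimal exponent when both channels perform the same POVM and reveal its outcome.
(2) For two-outcome measurements $(M_0,M_1)$ and $(N_0,N_1)$ such that $M_0$ is invertible and
$\ker M_1+\ker N_0$ is the whole input space, the parallel exponent at zero type-I error
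is given by a single-letter semidefinite program.
(3) For the channels of Harrow \emph{et al.}, the optimal error after $n$ uses, in parallel or
with classical feed-forward, lies between $\frac14 6^{-n}$ and $5\sqrt n\,6^{-n}$,
whereas for product inputs it is of order $4^{-n}$.
No repetition of a fixed finite block of inputs attains the exponent $\log_2 6$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
An experimenter who has to identify one of two quantum channels can draw on several resources.
The inputs of different uses can be entangled, measurement results can steer later inputs,
and an output can be sent coherently into the next use.
The value of each resource shows in the exponential rate at which the error probability decays.
We compute these rates exactly for the standard example in which adaptiveness matters.

For two quantum states, the optimal rate of the average error is the Chernoff distance
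$-\log\min_{0\le w\le1}\Tr\rho^w\sigma^{1-w}$, by the work of
Audenaert \emph{et al.} \cite{Audenaert} and Nussbaum and Szko\l{}a \cite{NS}.
Hayashi \cite{Hayashi} proved that for classical channels it is optimal to repeat a single input.
For classical-quantum (cq-)channels, the same was shown by Wilde \emph{et al.} \cite{WBHK} in
Stein's setting, and by Salek, Hayashi and Winter \cite{SHW} in the Chernoff and Hoeffding settings.

Channels with quantum inputs behave differently.
Harrow \emph{et al.} \cite{HHLW} constructed two entanglement-breaking channels, from two qubits
to one, that can be told apart with certainty in two adaptive uses but never in parallel.
Salek, Hayashi and Winter turned this into the first separation of Chernoff exponents
\cite[Prop.~4, Ex.~5]{SHW}. They showed that the parallel exponent of this pair satisfies
\begin{equation}
  1\le C^{\bbP}\le 4\log\frac{4\sqrt{4-\sqrt2}}{2-\sqrt2}\approx 13.83,
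  \label{eq:old}
\end{equation}
and conjectured that the lower bound is the true value.
They also introduced the class $\bbA^c$ of strategies in which the sender and the receiver
have quantum memories but the feed-forward is classical.
Using an example from \cite{KPP}, they showed that $\bbA^c$ can beat all parallel strategies.
Their results leave open whether its exponent can be smaller than that of general adaptive strategies.

Several qualitative questions in this area have been settled.
Perfect discrimination was characterized by Duan, Feng and Ying \cite{DFY} for adaptive
strategies and, following \cite{DGLL}, by B\'ilek, Lewandowska and Kukulski \cite{BLK} for parallel ones.
Vence-Nogueira \cite{VN} classified the decay regimes of the adaptive error and answered another
question of \cite{SHW}, showing that the parallel exponent can be infinite without perfect
discrimination. These classifications do not give the rate when the decay is exponential.
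The works \cite{Ohst,VN} also study testers whose memory between uses is classical or otherwise
limited. Such restrictions do not cover $\bbA^c$, where both parties have perfect memories and only
the link between them is classical.
To our knowledge, \eqref{eq:old} has not been improved, and no finite upper bound on the
exponent of $\bbA^c$ was known for this pair.

There are two difficulties. First, every converse that holds for all adaptive strategies, such as
those based on amortized or geometric divergences \cite{WBHK,KW}, is trivial for these channels.
Second, channel divergences need not be additive \cite{FFRS}, so the parallel exponent involves
inputs entangled over arbitrarily many uses. As we shall see, this regularization is needed here.

Our results are the following.
(i) We bound the error of all strategies with classical feed-forward in terms of any measurement
common to the two channels (Theorem~\ref{thm:lower}).
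This extends the no-advantage theorem of \cite{SHW} from a common projective measurement to a common
finite POVM, provided that its outcome is revealed and the feed-forward is classical.
Neither proviso can be dropped.
(ii) For pairs of two-outcome measurements that satisfy two support conditions, we give a
single-letter formula for the parallel exponent at zero type-I error (Theorem~\ref{thm:sdp}).
For a three-parameter family of qubit measurements, (i) and (ii) match.
(iii) For the channels of Harrow \emph{et al.}, we obtain the exponents in Table~\ref{tab}
(Theorem~\ref{thm:harrow}).
The conjectured value $1$ is already exceeded by a simple product input.
The substance of the result is that entanglement raises the exponent further, to exactly $\log6$,
and that classical feed-forward adds nothing to this.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{center}
\begin{tabular}{|l|l|c|c|}
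\hline
Class & Resources & Stated in \cite{SHW} & Exact value\\ \hline\hline
$\bbP^0$, $\bbA^{c,0}$ & product inputs, without or with classical feed-forward
   & equal, at least $1$ & $\log4$\\ \hline
$\bbP$ & entangled inputs, no feed-forward & between $1$ and $13.83$ & $\log6$\\ \hline
$\bbA^{c}$ & entangled inputs and classical feed-forward & no upper bound & $\log6$\\ \hline
$\bbA$ & quantum feed-forward & $+\infty$ & $+\infty$\\ \hline
\end{tabular}
\end{center}
\caption{Chernoff exponents of the channels of Harrow \emph{et al.}}
\label{tab}
\end{table}

Section~\ref{sec:form} defines the strategies and exponents.
Section~\ref{sec:lower} presents the lower bound for classical feed-forward, and
Section~\ref{sec:parallel} treats two-outcome measurements.
Section~\ref{sec:harrow} applies both to the example, and Section~\ref{sec:concl} lists what remains open.
The appendices contain the proofs of the lower bound and of a duality lemma.

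\section{Formulation of strategies and error exponents}
\label{sec:form}
The hypotheses are two cptp maps $\cM,\cN:A\to B$ between finite-dimensional systems.
Memories may have any finite dimension, which may grow with the number $n$ of uses.
Logarithms are to base $2$, powers of positive semidefinite operators are taken on their supports,
and $\lambda_{\min}$ is the smallest eigenvalue. We often omit tensor factors of the identity.

We use the classes of \cite[Defs.~3 and 11]{SHW}.
A general strategy, in $\bbA_n$, prepares a state of the first input and a memory, applies an
arbitrary cptp map $\mathcal F_m$ to the output and the memory between uses $m$ and $m+1$,
and ends with a binary measurement.
A parallel strategy, in $\bbP_n$, prepares one state of all $n$ inputs and a reference system.
It is in $\bbP^0_n$ if the inputs are in a product state and there is no reference.
For the remaining classes, the memory is divided into a part $R_m$ held by the sender and a part
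$C_m$ held by the receiver.

\begin{definition}
\label{def:sep}
A strategy is \emph{separable}, or in $\bbA_n^{\sep}$, if it starts from a state of $R_1A_1$
with $C_1$ trivial, and each $\mathcal F_m$ has Kraus operators of the form $K_k\otimes L_k$, where
\[
  K_k:R_m\to R_{m+1}A_{m+1},\qquad L_k:B_mC_m\to C_{m+1}.
\]
The final measurement on $R_nB_nC_n$ is unrestricted.
The subclass $\bbA^c_n$ with \emph{classical feed-forward} consists of the strategies in which
$\mathcal F_m$ is an instrument of the receiver followed by a channel of the sender that depends on
the outcome. If moreover all $R_m$ are trivial, the strategy is in $\bbA^{c,0}_n$.
\hfill$\square$
\end{definition}

Separable strategies include those with two-way classical communication between uses. We have
\[
  \bbP^0_n\subset\bbP_n\subset\bbA^c_n\subset\bbA^{\sep}_n\subset\bbA_n,
  \qquad
  \bbP^0_n\subset\bbA^{c,0}_n\subset\bbA^c_n .
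\]
If the channel outputs are classical, then $\bbA^c_n$ performs as well as $\bbA_n$,
since the receiver can pass every output to the sender.

The type-I error $\alpha_n$ is the probability of declaring $\cN$ when the channel is $\cM$,
and the type-II error $\beta_n$ is the probability of the opposite mistake.
For a class $\bbS$ and real numbers $a,b$, put
\[
  P^{(n)}_{e,\bbS}:=\inf_{\bbS_n}\frac{\alpha_n+\beta_n}{2},
  \qquad
  C^{\bbS}(a,b):=\liminf_{n\to\infty}-\frac1n\log\inf_{\bbS_n}
       \bigl(2^{an}\alpha_n+2^{bn}\beta_n\bigr).
\]
The Chernoff exponent is $C^{\bbS}:=C^{\bbS}(0,0)$.
The Hoeffding tradeoff is described by the set $\mathfrak E(\bbS)$ of pairs $(r,s)\in[0,\infty)^2$
for which some sequence of strategies in $\bbS$ has
$\beta_n\le2^{-rn+o(n)}$ and $\alpha_n\le2^{-sn+o(n)}$.

\section{A lower bound for classical feed-forward}
\label{sec:lower}
\subsection{Main result}
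The bound depends on a part of the two channels in which they perform the same measurement,
while possibly preparing different states.

\begin{definition}
\label{def:common}
A \emph{common component} of $\cM$ and $\cN$ is a finite family $(G_x,\rho_x,\sigma_x)_x$ of
positive semidefinite operators, $G_x$ on $A$ and $\rho_x,\sigma_x$ on $B$, such that the maps
\[
  \tau\mapsto\cM(\tau)-\sum_x(\Tr G_x\tau)\rho_x,
  \qquad
  \tau\mapsto\cN(\tau)-\sum_x(\Tr G_x\tau)\sigma_x
\]
are completely positive. No normalization is imposed.
\hfill$\square$
\end{definition}

Let $\rho=\sum_ip_i\proj{e_i}$ and $\sigma=\sum_jq_j\proj{f_j}$ be spectral decompositions
in which only the positive eigenvalues are listed. For $0<\delta\le1$ and $0\le w\le1$, define
\begin{equation}
  Q_{\delta,w}(\rho,\sigma):=\sum_{i,j}
     \bigl(wp_i^{-\delta}+(1-w)q_j^{-\delta}\bigr)^{-1/\delta}|\langle e_i|f_j\rangle|^2,
  \qquad
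  Q_{0,w}(\rho,\sigma):=\Tr\rho^w\sigma^{1-w}.
  \label{eq:Q}
\end{equation}
For fixed $\rho$ and $\sigma$, this is continuous in $(\delta,w)\in[0,1]^2$,
and $Q_{\delta,w}\le Q_{0,w}$ by the power mean inequality.

\begin{theorem}
\label{thm:lower}
Let $(G_x,\rho_x,\sigma_x)_x$ be a common component of $\cM$ and $\cN$, let $a,b$ be real, and put
\[
  \Gamma_{\delta,w}:=\sum_xQ_{\delta,w}(2^a\rho_x,2^b\sigma_x)\,G_x,
  \qquad
  \gamma_\delta:=\min_{0\le w\le1}\lambda_{\min}(\Gamma_{\delta,w}).
\]
For all $n$ and all $0<\delta\le1$, every strategy in $\bbA^{\sep}_n$ satisfies
\begin{equation}
  2^{an}\alpha_n+2^{bn}\beta_n\ge2^{-1/\delta}\gamma_\delta^{\,n}.
  \label{eq:lower}
\end{equation}
Consequently,
\begin{equation}
  C^{\bbA^{\sep}}(a,b)\le\max_{0\le w\le1}
  \Bigl\{-\log\lambda_{\min}\Bigl(\sum_x\bigl(\Tr\rho_x^w\sigma_x^{1-w}\bigr)G_x\Bigr)
         -wa-(1-w)b\Bigr\}.
  \label{eq:exponent}
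\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
It follows the branches of the experiment on which every use falls into the common component.
On such a branch, the sender's state is the same under both hypotheses and is uncorrelated with
the receiver, and separable operations preserve this property.
Yu and Zhou \cite{YZ} used the related idea of following a part on which the two channels act
identically; see also \cite[App.~A.2]{VN}.
In our case the receiver's states differ, and we control them by one of Petz's quasi-entropies \cite{Petz}.

\subsection{Channels with a common POVM}
Theorem~7 of \cite{SHW} says that adaptiveness and entanglement do not help when the two channels
begin with the same rank-one projective measurement.
For an arbitrary finite POVM we obtain the following version.

\begin{corollary}
\label{cor:povm}
Let $\{G_x\}$ be a finite POVM, let $\rho_x,\sigma_x$ be states, and let
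\[
  \cM(\tau)=\sum_x(\Tr G_x\tau)\,\proj x\otimes\rho_x,
  \qquad
  \cN(\tau)=\sum_x(\Tr G_x\tau)\,\proj x\otimes\sigma_x .
\]
For all real $a,b$, both $C^{\bbA^{\sep}}(a,b)$ and $C^{\bbP^0}(a,b)$ equal the right-hand side of
\eqref{eq:exponent}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the upper bound.
For the lower bound, note that
\[
  \Tr\cM(\tau)^w\cN(\tau)^{1-w}=\Tr\Bigl[\tau\sum_x\bigl(\Tr\rho_x^w\sigma_x^{1-w}\bigr)G_x\Bigr].
\]
Take the optimal $w$, and use as every input the state $\tau$ that minimizes this expression.
By \cite{Audenaert}, any $X,Y\ge0$ admit a test $0\le T\le I$ with
$\Tr X(I-T)+\Tr YT\le\Tr X^wY^{1-w}$.
Apply this to $X=(2^a\cM(\tau))^{\otimes n}$ and $Y=(2^b\cN(\tau))^{\otimes n}$.
\end{proof}

Remark~\ref{rem:sharp} below shows that product inputs can be suboptimal if the outcome $x$ is
withheld, and also if quantum feed-forward is allowed.

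\section{Parallel discrimination of two-outcome measurements}
\label{sec:parallel}
\subsection{Main result}
In this section, $(M_0,M_1)$ and $(N_0,N_1)$ are POVMs on $A$, and
\[
  \cM(\tau)=\sum_{y=0,1}(\Tr M_y\tau)\proj y,\qquad
  \cN(\tau)=\sum_{y=0,1}(\Tr N_y\tau)\proj y .
\]
For $\vec y\in\{0,1\}^n$ we write $M_{\vec y}=M_{y_1}\otimes\cdots\otimes M_{y_n}$,
and likewise for other pairs of operators. Put
\[
  V_0:=\ker M_1,\qquad V_1:=\ker N_0 .
\]
Inputs in $V_0$ always give $0$ under $\cM$, and inputs in $V_1$ always give $1$ under $\cN$.

Let $\beta_n^0$ be the infimum of $\beta_n$ over the strategies in $\bbP_n$ with $\alpha_n=0$.
Its exponent is the regularized min-relative entropy of the two channels, which Wang and Wilde
\cite{WW} identified as their exact parallel distillable distinguishability.
We compute it in terms of the semidefinite program
\begin{equation}
  \Lambda:=\max\bigl\{\lambda_{\min}(D_0+D_1):\
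     0\le D_0\le N_0,\ \ 0\le D_1\le I-D_0,\ \ D_1V_0=0\bigr\}.
  \label{eq:sdp}
\end{equation}

\begin{theorem}
\label{thm:sdp}
Suppose that $M_0$ is invertible and $V_0+V_1=A$. Then $\beta^0_n\ge\Lambda^n$ for all $n$, and
\[
  \lim_{n\to\infty}(\beta_n^0)^{1/n}=\Lambda .
\]
\end{theorem}

\subsection{An entangled strategy}
The reference system of our strategy contains the space $L^2(\mathbb T)$ of functions on the unit
circle, with the normalized arc length measure.
We arrange that after the $n$ uses it carries only nonnegative frequencies under $\cM$, and only
nonpositive frequencies under $\cN$. An error can then come only from the frequency zero.
The underlying calculation is the classical one for Toeplitz operators with analytic and co-analytic
symbols \cite{BH}. We first need a matrix-valued inner function with two prescribed values.

\begin{lemma}
\label{lem:inner}
Let $Z$ be an operator on a finite-dimensional space $R$ with $\|Z\|<1$.
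There is an operator-valued function $\Theta$, holomorphic in a neighbourhood of the closed unit disc
and unitary on $\mathbb T$, with $\Theta(0)=Z^\dagger$ and $\Theta(1)=I$.
\end{lemma}

\begin{proof}
Let $W=(I+Z^\dagger)(I-Z^\dagger)^{-1}$, so that
$W+W^\dagger=2(I-Z)^{-1}(I-ZZ^\dagger)(I-Z^\dagger)^{-1}>0$. Define
\[
  \Theta(z):=I-2(1-z)\bigl[W+zW^\dagger+(1-z)I\bigr]^{-1}.
\]
At $z=1$ the bracket is invertible, and $\Theta(1)=I$.
For $z\neq1$ the bracket equals $(1-z)(F+I)$, where $F=(W+zW^\dagger)/(1-z)$ satisfies
\[
  F+F^\dagger=\frac{1-|z|^2}{|1-z|^2}\,(W+W^\dagger).
\]
Hence the bracket is invertible on the whole closed disc.
On $\mathbb T\setminus\{1\}$ the operator $F$ is anti-Hermitian, so $\Theta=(F-I)(F+I)^{-1}$ is unitary.
Finally, $W+I=2(I-Z^\dagger)^{-1}$ gives $\Theta(0)=Z^\dagger$.
\end{proof}

For vectors $\xi,\xi'\in V_0\otimes R$ and $\eta\in V_1\otimes R$, put
\[
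  \kappa(\xi,\xi',\eta):=\bra\xi N_0\ket\xi+\bra{\xi'+\eta}N_1\ket{\xi'+\eta}.
\]

\begin{proposition}
\label{prop:strategy}
Let $Z$ and $\Theta$ be as in Lemma~\ref{lem:inner}, and let $\xi\in V_0\otimes R$ and
$\eta\in V_1\otimes R$ satisfy $\xi+\eta\ne0$. For every $n$ there is a strategy in $\bbP_n$ with
\begin{equation}
  \alpha_n=0,\qquad
  \beta_n=\frac{\kappa(\xi,Z\xi,\eta)^n}
   {\frac1{2\pi}\int_0^{2\pi}\|\xi+\Theta(e^{i\theta})\eta\|^{2n}\,d\theta}.
  \label{eq:beta}
\end{equation}
\end{proposition}

\begin{proof}
The input is the normalization of the vector
$\Psi\in A^{\otimes n}\otimes R^{\otimes n}\otimes L^2(\mathbb T)$ given by
\[
  \Psi(z)=\bigl(\xi+\Theta(z)\eta\bigr)^{\otimes n}.
\]
The denominator in \eqref{eq:beta} is $\|\Psi\|^2$.
After seeing the outcomes $\vec y$, apply to the reference the unitary $U_{\vec y}$ that multiplies
the $i$-th copy of $R$ by $\Theta(z)^\dagger$ for each $i$ with $y_i=1$.
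Then measure the projector $\Pi_+$ onto the closed span of $1,z,z^2,\ldots$ in $L^2(\mathbb T)$,
and declare $\cM$ if it clicks.

Since $M_1\xi=0$, the function $U_{\vec y}\sqrt{M_{\vec y}}\,\Psi$ is the tensor product of the factors
\[
  \sqrt{M_0}\,\bigl(\xi+\Theta(z)\eta\bigr)\quad(y_i=0),
  \qquad
  \sqrt{M_1}\,\eta\quad(y_i=1).
\]
It is holomorphic on the closed disc, and is therefore fixed by $\Pi_+$. Thus $\alpha_n=0$.

Since $N_0\eta=0$, the function $U_{\vec y}\sqrt{N_{\vec y}}\,\Psi$ is the tensor product of the factors
\[
  \sqrt{N_0}\,\xi\quad(y_i=0),
  \qquad
  \sqrt{N_1}\,\bigl(\Theta(z)^\dagger\xi+\eta\bigr)\quad(y_i=1).
\]
This is a power series in $\bar z$, so $\Pi_+$ keeps only its constant term, in which
$\Theta(z)^\dagger$ is replaced by $\Theta(0)^\dagger=Z$.
Summing the squared norms of these terms over $\vec y$ gives $\kappa(\xi,Z\xi,\eta)^n$.

Finally, the reference marginal of $\Psi$ has rank at most $|A|^n$.
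Compressing the tests $U_{\vec y}^\dagger\Pi_+U_{\vec y}$ to its support gives a finite-dimensional
strategy with the same errors.
\end{proof}

The next lemma, proved in Appendix~\ref{app:dual}, shows that the best choice of parameters reaches
the value \eqref{eq:sdp}.

\begin{lemma}
\label{lem:dual}
Suppose that $V_0+V_1=A$ and $V_0\cap V_1=\{0\}$. Let $\lambda\ge0$ be such that
\begin{equation}
  \kappa(\xi,Z\xi,\eta)\ge\lambda\|\xi+\eta\|^2
  \label{eq:hyp}
\end{equation}
for all finite-dimensional $R$, all $\xi\in V_0\otimes R$ and $\eta\in V_1\otimes R$,
and all operators $Z$ on $R$ with $\|Z\|\le1$. Then $\lambda\le\Lambda$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:sdp}}
We start with the lower bound. Consider a parallel strategy with $\alpha_n=0$.
We may assume that its input $\psi$ is pure.
Let $T_{\vec y}$ be the test on the reference that declares $\cM$ after the outcomes $\vec y$,
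and let $\Pi_{\vec y}$ be the projector onto
\[
  \bigl\{(\bra\phi\otimes I)\ket\psi:\ \phi\in\supp M_{\vec y}\bigr\}.
\]
This subspace is the support of the conditional reference state under $\cM$,
so $\alpha_n=0$ forces $T_{\vec y}\ge\Pi_{\vec y}$. Hence
\begin{equation}
  \beta_n\ge\sum_{\vec y}\bra\psi N_{\vec y}\otimes\Pi_{\vec y}\ket\psi .
  \label{eq:conv}
\end{equation}
Because $M_0$ is invertible, $\Pi_{\vec y}\ge\Pi_{\vec y\,'}$ whenever $\vec y\,'$ arises from
$\vec y$ by changing a $0$ into a $1$.

Let $(D_0,D_1)$ be optimal in \eqref{eq:sdp}.
In \eqref{eq:conv}, replace $(N_0,N_1)$ by $(D_0,I-D_0)$ at one position after another.
The replacement at position $i$ subtracts a sum of expectation values of operators
\[
  (N_0-D_0)\otimes X\otimes(\Pi_{\vec y}-\Pi_{\vec y\,'}),
\]
where $y_i=0$, $y_i'=1$, the two strings agree elsewhere, and $X\ge0$ acts on the other inputs.
These operators are positive semidefinite, so the sum does not increase.
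Using $I-D_0\ge D_1$, we arrive at
\[
  \beta_n\ge\sum_{\vec y}\bra\psi D_{\vec y}\otimes\Pi_{\vec y}\ket\psi
  =\sum_{\vec y}\bra\psi D_{\vec y}\otimes I\ket\psi
  =\bra\psi(D_0+D_1)^{\otimes n}\otimes I\ket\psi\ge\Lambda^n .
\]
The first equality holds because $\supp D_{\vec y}\subset\supp M_{\vec y}$.

It remains to show that $\lambda:=\limsup_n(\beta^0_n)^{1/n}$ is at most $\Lambda$.
If $V_0\cap V_1\ne\{0\}$, an input from the intersection discriminates perfectly, and $\lambda=0$.
Otherwise, use Proposition~\ref{prop:strategy}.
The $n$-th root of the denominator in \eqref{eq:beta} tends to
$\max_{z\in\mathbb T}\|\xi+\Theta(z)\eta\|^2$, which is at least $\|\xi+\eta\|^2$ because $\Theta(1)=I$.
So $\lambda$ satisfies \eqref{eq:hyp} for $\|Z\|<1$, and by continuity for $\|Z\|\le1$.
Lemma~\ref{lem:dual} gives $\lambda\le\Lambda$.
\hfill$\square$

\subsection{A family of qubit measurements}
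Let $\varphi_0$ and $\varphi_1$ be rank-one projectors on a qubit with
$c:=\Tr\varphi_0\varphi_1\in(0,1)$, and let
\begin{equation}
  M_1=\mu\varphi_1,\qquad N_0=\nu\varphi_0,\qquad 0<\mu,\nu<1 .
  \label{eq:family}
\end{equation}
Define
\[
  h(t):=\frac1{1-c}\Bigl(\frac1t+\frac c{1-t}\Bigr),\qquad t_*:=\frac1{1+\sqrt c}.
\]
The function $h$ decreases on $(0,t_*]$ and increases on $[t_*,1)$.

\begin{theorem}
\label{thm:qubit}
For the measurements \eqref{eq:family}, the following hold.
\begin{itemize}
\item[(a)] $\lim_{n\to\infty}-\frac1n\log\beta_n^0=\log h(\min\{\nu,t_*\})$.
\item[(b)] If $\mu,\nu\le t_*$, then
$\mathfrak E(\bbP)=\mathfrak E(\bbA)=\{(r,s):\ r\le\log h(\nu)\ \text{or}\ s\le\log h(\mu)\}$.
\item[(c)] If $M_1+N_0\le I$, then $C^{\bbP}=C^{\bbA}=\log h(\min\{\mu,\nu\})$.
\end{itemize}
\end{theorem}

\begin{proof}
For $0<t<1$, the largest $g$ with $g\varphi_1\le I-t\varphi_0$ is
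\[
  g(t)=\frac1{\Tr\varphi_1(I-t\varphi_0)^{-1}}=\frac{1-t}{1-t+ct}.
\]
The operator $t\varphi_0+g(t)\varphi_1$ has largest eigenvalue $1$, so its other eigenvalue is its determinant:
\begin{equation}
  \lambda_{\min}\bigl(t\varphi_0+g(t)\varphi_1\bigr)=(1-c)\,t\,g(t)=1/h(t).
  \label{eq:det}
\end{equation}
The same holds with $\varphi_0$ and $\varphi_1$ exchanged.
The hypotheses of Theorem~\ref{thm:sdp} are satisfied, since $\mu<1$ and $c<1$.
In \eqref{eq:sdp} we must have $D_0=t\varphi_0$ with $0\le t\le\nu$, and $D_1$ must be a multiple of $\varphi_1$.
Therefore $\Lambda=\max_{0<t\le\nu}1/h(t)$, which proves (a).

The two triples
\begin{equation}
  \bigl(\varphi_0,\ g(\mu)\proj0,\ \nu\proj0\bigr),\qquad
  \bigl(\varphi_1,\ \mu\proj1,\ g(\nu)\proj1\bigr)
  \label{eq:triples}
\end{equation}
form a common component. Apply Theorem~\ref{thm:lower} with $\delta=1$, $2^a=h(\mu)$ and $2^b=h(\nu)$.
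The vectors defining $\varphi_0$ and $\varphi_1$ form a basis, so the inverse of
$k_0\varphi_0+k_1\varphi_1$ is a linear function of $(1/k_0,1/k_1)$.
Together with \eqref{eq:det}, this gives
\begin{equation}
  \Gamma_{1,w}^{-1}
  =\frac w{h(\mu)}\bigl(g(\mu)\varphi_0+\mu\varphi_1\bigr)^{-1}
   +\frac{1-w}{h(\nu)}\bigl(\nu\varphi_0+g(\nu)\varphi_1\bigr)^{-1}\le I .
  \label{eq:inverse}
\end{equation}
Thus $\gamma_1\ge1$. As the outputs are classical, every strategy in $\bbA_n$ obeys
\begin{equation}
  h(\mu)^n\alpha_n+h(\nu)^n\beta_n\ge\tfrac12 .
  \label{eq:corner}
\end{equation}
This excludes all pairs with $r>\log h(\nu)$ and $s>\log h(\mu)$.
If $\mu,\nu\le t_*$, every other pair is achieved in parallel, either by (a) or by (a) with the
hypotheses and the outcome labels exchanged. This proves (b).

For (c), we may assume $\nu\le\mu$ by the same symmetry. The hypothesis gives
\[
  \det(I-M_1-N_0)=(1-\mu)(1-\nu)-c\mu\nu\ge0 .
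\]
It follows that $(1-\nu)^2\ge c\nu^2$, that is, $\nu\le t_*$, and that
\[
  h(\nu)-h(\mu)=\frac{\mu-\nu}{1-c}\Bigl(\frac1{\mu\nu}-\frac c{(1-\mu)(1-\nu)}\Bigr)\ge0 .
\]
Now (a) gives $C^{\bbP}\ge\log h(\nu)$, and \eqref{eq:corner} gives $C^{\bbA}\le\log h(\nu)$.
\end{proof}

\section{The exact separation for the channels of Harrow et al.}
\label{sec:harrow}
\subsection{Error probabilities and exponents}
The input of these channels consists of a data qubit and a switch qubit. Let
\begin{equation}
  M_1=\tfrac12\proj1,\qquad N_0=\tfrac12\proj-,\qquad M_0=I-M_1,\qquad N_1=I-N_0,
  \label{eq:hpovm}
\end{equation}
where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Write $\tau_0$ and $\tau_1$ for the diagonal blocks of the
input $\tau$ in which the switch has the value $0$ and $1$. The channels of \cite{HHLW} are
\begin{equation}
  \cM(\tau)=(\Tr\tau_0)\proj0+\sum_{y}(\Tr M_y\tau_1)\proj y,\qquad
  \cN(\tau)=(\Tr\tau_0)\proj{+}+\sum_{y}(\Tr N_y\tau_1)\proj y .
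  \label{eq:harrow}
\end{equation}
With the switch at $0$, they emit $\ket0$ and $\ket+$, respectively.
If this qubit is sent into a second use with the switch at $1$, the output identifies the channel.
Hence $P^{(2)}_{e,\bbA}=0$ \cite{HHLW}.

\begin{theorem}
\label{thm:harrow}
For the channels \eqref{eq:harrow} and all $n\ge1$,
\begin{align}
  \tfrac14\,4^{-n}&\le P^{(n)}_{e,\bbA^{c,0}}\le P^{(n)}_{e,\bbP^0}\le\tfrac12\,4^{-n},
  \label{eq:four}\\
  \tfrac14\,6^{-n}&\le P^{(n)}_{e,\bbA^{\sep}}\le P^{(n)}_{e,\bbA^c}\le P^{(n)}_{e,\bbP}
     \le5\sqrt n\;6^{-n}.
  \label{eq:six}
\end{align}
For each $\bbS\in\{\bbP,\bbA^c,\bbA^{\sep}\}$, we have $C^{\bbS}=\log6$ and
$\mathfrak E(\bbS)=\{(r,s):\ \min\{r,s\}\le\log6\}$.
\end{theorem}

Without quantum feed-forward, the two channels therefore have the same error exponents as two pure
states of squared overlap $1/6$. The bound for product inputs rests on the following estimate.

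\begin{lemma}
\label{lem:quarter}
For the channels \eqref{eq:harrow}, every state $\tau$ and every $w\in[0,1]$ satisfy
$Q_{1,w}(\cM(\tau),\cN(\tau))\ge\frac14$.
\end{lemma}

\begin{proof}
By continuity we may take $0<w<1$. Then $Q_{1,w}$ is jointly concave by Lemma~\ref{lem:H}(iv),
so it suffices to treat a definite value of the switch and a pure state $\psi$ of the data qubit.
With the switch at $0$, the value is $\frac12$.

With the switch at $1$, the outputs are the distributions $P=(1-p,p)$ and $\bar P=(q,1-q)$, where
$p=\frac12|\langle1|\psi\rangle|^2$ and $q=\frac12|\langle-|\psi\rangle|^2$. Put
\[
  d_0=\sqrt2\,\langle\psi|0\rangle\langle-|\psi\rangle,\qquad
  d_1=\sqrt2\,\langle\psi|+\rangle\langle1|\psi\rangle .
\]
Then $d_0+d_1=1$, $|d_0|^2=4q(1-2p)$ and $|d_1|^2=4p(1-2q)$.
In particular, $d_y=0$ whenever $P_y\bar P_y=0$. Summing over the remaining $y$, we get
\[
  \sum_y\frac{|d_y|^2}{P_y}\le4q+4(1-2q)\le4,\qquad
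  \sum_y\frac{|d_y|^2}{\bar P_y}\le4(1-2p)+4p\le4 .
\]
The Cauchy--Schwarz inequality now gives
\[
  1\le\Bigl(\sum_y|d_y|\Bigr)^2
   \le Q_{1,w}(P,\bar P)\sum_y|d_y|^2\Bigl(\frac w{P_y}+\frac{1-w}{\bar P_y}\Bigr)
   \le4\,Q_{1,w}(P,\bar P). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harrow}]
The lower bound in \eqref{eq:four} follows from Lemma~\ref{lem:quarter} and Lemma~\ref{lem:nomemory}.
For the upper bound, set every switch to $1$ and every data qubit to $\ket0$, and declare $\cM$ if
all outputs are $0$. Then $\alpha_n=0$ and $\beta_n=4^{-n}$.

The measurements \eqref{eq:hpovm} are the case $\varphi_0=\proj-$, $\varphi_1=\proj1$,
$\mu=\nu=c=\frac12$ of \eqref{eq:family}. Here $g(\frac12)=\frac23$, $h(\frac12)=6$ and
$t_*=2-\sqrt2>\frac12$. Adding the switch to \eqref{eq:triples}, we obtain the common component
\begin{equation}
\begin{gathered}
  \bigl(I\otimes\proj0,\ \proj0,\ \proj+\bigr),\\
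  \bigl(\varphi_0\otimes\proj1,\ \tfrac23\proj0,\ \tfrac12\proj0\bigr),\qquad
  \bigl(\varphi_1\otimes\proj1,\ \tfrac12\proj1,\ \tfrac23\proj1\bigr).
\end{gathered}
\label{eq:hcommon}
\end{equation}
For $2^a=2^b=6$, the operator $\Gamma_{1,w}$ is block diagonal in the switch.
Its block for the value $0$ is $3I$, and its block for the value $1$ is at least $I$ by \eqref{eq:inverse}.
Theorem~\ref{thm:lower} therefore gives
\begin{equation}
  \alpha_n+\beta_n\ge\tfrac12\,6^{-n}
  \label{eq:hlower}
\end{equation}
for every separable strategy.

For the upper bound in \eqref{eq:six}, set every switch to $1$ and apply
Proposition~\ref{prop:strategy} with
\[
  R=\mathbb C,\qquad \xi=2\ket0,\qquad \eta=\ket0+\ket1,\qquad Z=-\tfrac23,\qquad
  \Theta(z)=\frac{3z-2}{3-2z}.
\]
Then $Z\xi+\eta=-\frac13\ket0+\ket1$, and $\kappa(\xi,Z\xi,\eta)=1+\frac23=\frac53$.
Also $\|\xi+e^{i\theta}\eta\|^2=6+4\cos\theta\ge10\cos^2\frac\theta2$.
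The map $\Theta$ is a diffeomorphism of $\mathbb T$ with $|\Theta'(z)|=5/|3-2z|^2\le5$.
After a change of variables, the denominator in \eqref{eq:beta} is thus at least
\[
  \frac{10^n}5\cdot\frac1{2\pi}\int_0^{2\pi}\cos^{2n}\frac\theta2\,d\theta
  =\frac{10^n}5\binom{2n}n4^{-n}\ge\frac{10^n}{10\sqrt n}.
\]
So $\alpha_n=0$ and $\beta_n\le10\sqrt n\,6^{-n}$, which completes the proof of \eqref{eq:six}.

Finally, \eqref{eq:hlower} excludes all pairs with $\min\{r,s\}>\log6$,
and Theorem~\ref{thm:qubit}(b) shows that all other pairs belong to $\mathfrak E(\bbP)$.
\end{proof}

\subsection{Resources needed for the optimal exponent}
The exponent $\log6$ can also be reached with no reference system, by preparing one symmetric state
and counting the ones in the output.

\begin{proposition}
\label{prop:count}
Let $n$ be a multiple of $5$ and $t=2n/5$. Put $u_0=-4\ket0$ and $u_1=3\ket0+3\ket1$.
Set every switch to $1$, and prepare the data qubits in the normalization of
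\[
  \psi=\sum_{\vec x\in\{0,1\}^n:\ |\vec x|\le t}u_{x_1}\otimes\cdots\otimes u_{x_n},
\]
where $|\vec x|$ is the number of ones. Declare $\cM$ if at most $t$ outputs equal $1$.
Then $\alpha_n=0$ and $\beta_n\le5(n+1)6^{-n}$.
\end{proposition}

\begin{proof}
Since $M_1u_0=0$, we have $M_{\vec y}\,\psi=0$ for $|\vec y|>t$. Hence $\alpha_n=0$.

Let $f=u_0+u_1=-\ket0+3\ket1$. Every term of $f^{\otimes n}-\psi$ contains more than $t$ factors $u_1$.
Since $N_0u_1=0$, it follows that $N_{\vec y}\,\psi=N_{\vec y}f^{\otimes n}$ for $|\vec y|\le t$.
With $\bra fN_0\ket f=4$ and $\bra fN_1\ket f=6$, this gives
\[
  \beta_n\|\psi\|^2=\sum_{k\le t}\binom nk6^k4^{n-k}\le\frac95\binom nt6^t4^{n-t},
\]
because each term is at least $9/4$ times the previous one.

The unit vector $e=(3\ket0+\ket1)/\sqrt{10}$ has
$\langle e|u_1\rangle=-\langle e|u_0\rangle=12/\sqrt{10}$. Therefore
\[
  \|\psi\|^2\ge|\langle e^{\otimes n}|\psi\rangle|^2
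  =\Bigl(\frac{72}5\Bigr)^n\Bigl|\sum_{k\le t}(-1)^k\binom nk\Bigr|^2
  =\Bigl(\frac{72}5\Bigr)^n\binom{n-1}t^2
  =\frac9{25}\Bigl(\frac{72}5\Bigr)^n\binom nt^2 .
\]
Divide the two estimates and use $\binom nt\ge(n+1)^{-1}(5/2)^t(5/3)^{n-t}$.
\end{proof}

The state $\psi$ is entangled across all $n$ uses. Repeating a block of fixed length is never optimal.

\begin{proposition}
\label{prop:blocks}
For every $k$ and every joint state of $k$ inputs and a reference, the two states produced by the
channels \eqref{eq:harrow} have Chernoff distance strictly less than $k\log6$.
\end{proposition}

\begin{proof}
Let $\rho,\sigma$ be the two states, and let $\tau$ be the marginal on the $k$ inputs.
The common component \eqref{eq:hcommon} gives
$\rho\ge\sum_{\vec x}\vartheta_{\vec x}\otimes\rho_{\vec x}$ and
$\sigma\ge\sum_{\vec x}\vartheta_{\vec x}\otimes\sigma_{\vec x}$, with the same operators
$\vartheta_{\vec x}\ge0$ on the reference, of trace $\Tr\tau G_{\vec x}$.
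For $0<w<1$, the function $\Tr\rho^w\sigma^{1-w}$ is nonnegative, homogeneous and jointly concave
\cite{Lieb}, hence superadditive. Taking $a=b=0$, we obtain
\[
  \Tr\rho^w\sigma^{1-w}\ge\Tr\tau\,\Gamma_{0,w}^{\otimes k},
\]
and this extends to $w\in\{0,1\}$ by continuity.

The two blocks of $\Gamma_{0,w}$ are $\frac12I$ and $k_0\varphi_0+k_1\varphi_1$,
where $k_0k_1=\frac13$ and $k_0,k_1\in[\frac12,\frac23]$.
The second block has determinant $\frac16$ and trace at most $\frac76$.
Thus $\Gamma_{0,w}\ge\frac16I$, and if $\frac16$ is an eigenvalue, it is simple.
Suppose that $\Tr\rho^w\sigma^{1-w}\le6^{-k}$ for some $w$.
Then $\tau$ is the $k$-th tensor power of a pure state, and it is uncorrelated with the reference.
For such an input, Lemma~\ref{lem:quarter} and $Q_{0,w}\ge Q_{1,w}$ give
$\Tr\rho^w\sigma^{1-w}\ge4^{-k}$, a contradiction.
\end{proof}

\begin{remark}
\label{rem:sharp}
Both restrictions in Corollary~\ref{cor:povm} are necessary.
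Since $M_1+N_0\le I$, the two channels \eqref{eq:harrow} perform the same POVM, with effects
\[
  I\otimes\proj0,\qquad N_0\otimes\proj1,\qquad M_1\otimes\proj1,\qquad(I-M_1-N_0)\otimes\proj1 .
\]
On these outcomes they prepare the pairs $(\ket0,\ket+)$, $(\ket0,\ket0)$, $(\ket1,\ket1)$ and
$(\ket0,\ket1)$. The outcome is withheld, and $C^{\bbP^0}<C^{\bbP}$.
If it is appended to the output, Corollary~\ref{cor:povm} gives
$C^{\bbP^0}=C^{\bbA^{\sep}}=\log(4+2\sqrt2)$, while quantum feed-forward still discriminates
perfectly in two uses.
\hfill$\square$
\end{remark}

\begin{remark}
The separations survive small noise. Suppose that each output is replaced by $I/2$ with probability $\epsilon$.
The lower bounds in \eqref{eq:four} and \eqref{eq:six} remain valid, because the receiver could add this noise.
For each $k$, the input used for \eqref{eq:six} has $\Tr\rho^w\sigma^{1-w}<11\sqrt k\,6^{-k}$ for
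some $w\in(0,1)$, and this quantity is continuous in $\epsilon$.
Repeating that input shows that $C^{\bbP}$ and $C^{\bbA^c}$ tend to $\log6$ as $\epsilon\to0$.
The two-use protocol errs with probability at most $2\epsilon$, so a majority vote gives
$C^{\bbA}\to\infty$. Hence $C^{\bbA^{c,0}}<C^{\bbP}\le C^{\bbA^c}<C^{\bbA}$ for all sufficiently small $\epsilon$.
\hfill$\square$
\end{remark}

\section{Conclusion}
\label{sec:concl}
For the channels of Harrow \emph{et al.}, the upper bound $13.83$ of \cite{SHW} can be lowered to
$\log6\approx2.585$ and no further. The same bound holds for all separable adaptive strategies,
which improve on the optimal parallel error by at most a factor $20\sqrt n$.
By contrast, one qubit fed forward once makes the error vanish.
Together with the results of \cite{SHW}, this shows that each inclusion in
$\bbP^0\subset\bbP\subset\bbA^c\subset\bbA$ strictly increases the Chernoff exponent for some pair
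of entanglement-breaking channels.

Some questions remain. We do not know whether the factor $\sqrt n$ in \eqref{eq:six} is necessary.
Theorem~\ref{thm:sdp} concerns zero type-I error, and we have derived the Chernoff exponent from it
only for the qubit measurements in Theorem~\ref{thm:qubit}(b),(c).
Its proof uses the condition $V_0+V_1=A$ in an essential way, and it does not apply to the
nine-outcome measurements of \cite{KPP}, which form the second example in \cite{SHW}.

\appendix

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
Fix $0<\delta\le1$. With the notation of \eqref{eq:Q}, define for $\rho,\sigma\ge0$
\[
  H(\rho,\sigma):=\sum_{i,j}H_{ij},\qquad
  H_{ij}:=\bigl(p_i^{-\delta}+q_j^{-\delta}\bigr)^{-1/\delta}|\langle e_i|f_j\rangle|^2 .
\]
This function is homogeneous of degree one in the pair $(\rho,\sigma)$, and additive over direct sums.

\begin{lemma}
\label{lem:H}
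For positive semidefinite operators, the following hold.
\begin{itemize}
\item[(i)] If $0\le T\le I$, then $\Tr\rho(I-T)+\Tr\sigma T\ge H(\rho,\sigma)$.
\item[(ii)] If $\sum_kE_k^\dagger E_k=I$, then
$\sum_kH(E_k\rho E_k^\dagger,E_k\sigma E_k^\dagger)\ge H(\rho,\sigma)$.
\item[(iii)] With $w_{ij}=p_i^{-\delta}/(p_i^{-\delta}+q_j^{-\delta})$,
\[
  H(\rho'\otimes\rho,\sigma'\otimes\sigma)=\sum_{i,j}H_{ij}\,Q_{\delta,w_{ij}}(\rho',\sigma').
\]
In particular, $H(\vartheta\otimes\rho,\vartheta\otimes\sigma)=H(\rho,\sigma)$ for every state $\vartheta$.
\item[(iv)] For $0<w<1$, the function $Q_{\delta,w}$ is jointly concave.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is the argument of Nussbaum and Szko\l{}a \cite{NS}.
Since $T\ge T^2$ and $I-T\ge(I-T)^2$, the left-hand side is at least
\[
  \sum_{i,j}\Bigl(p_i|\bra{e_i}(I-T)\ket{f_j}|^2+q_j|\bra{e_i}T\ket{f_j}|^2\Bigr)
  \ge\sum_{i,j}\frac{|\langle e_i|f_j\rangle|^2}{p_i^{-1}+q_j^{-1}}\ge H(\rho,\sigma).
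\]
Here we used the Cauchy--Schwarz inequality, and then $u+v\le(u^\delta+v^\delta)^{1/\delta}$ for $u,v\ge0$.

(ii) Let $f(t)=(1+t^{-\delta})^{-1/\delta}$ and $f(0)=0$.
For $t$ in the upper half-plane, $\arg(1+t^{-\delta})\in(-\delta\pi,0)$, so $f$ maps the upper
half-plane analytically into itself.
By L\"owner's theorem, $f$ is operator monotone on $[0,\infty)$, and hence operator concave
\cite[Ch.~V]{Bhatia}.
Since $f(0)=0$ and $f(t)/t\to0$ as $t\to\infty$, the quantum $f$-divergence of $\rho$ and $\sigma$ is
$\sum_{i,j}q_jf(p_i/q_j)|\langle e_i|f_j\rangle|^2=H(\rho,\sigma)$, whatever their supports
\cite[Cor.~2.3]{HMPB}.
For an operator convex function on $[0,\infty)$, the associated divergence of two positive
semidefinite operators cannot increase under a cptp map \cite[Sec.~4]{HMPB}.
Apply this to $-f$ and the map $X\mapsto\bigoplus_kE_kXE_k^\dagger$.

(iii) Use the product eigenbases and the identity
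\[
  (p'p_i)^{-\delta}+(q'q_j)^{-\delta}
  =\bigl(p_i^{-\delta}+q_j^{-\delta}\bigr)\bigl(w_{ij}\,(p')^{-\delta}+(1-w_{ij})(q')^{-\delta}\bigr).
\]
The last assertion follows from $Q_{\delta,w}(\vartheta,\vartheta)=\Tr\vartheta$.

(iv) The monotonicity used in (ii), applied to the map that adds the blocks of a direct sum,
shows that $H$ is superadditive. Being homogeneous, it is jointly concave. Moreover,
$Q_{\delta,w}(\rho,\sigma)=H\bigl(w^{-1/\delta}\rho,(1-w)^{-1/\delta}\sigma\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider a separable strategy at a moment when $m$ uses have been made, and let $\omega(\cM)$ and
$\omega(\cN)$ be the two possible states of all systems.
We claim that there is a finite family of \emph{branches} $(\vartheta_\ell,X_\ell,Y_\ell)$,
with $\vartheta_\ell$ a state of the sender's systems and $X_\ell,Y_\ell\ge0$ operators on the
receiver's systems, such that
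\begin{equation}
  2^{am}\omega(\cM)\ge\sum_\ell\vartheta_\ell\otimes X_\ell,\qquad
  2^{bm}\omega(\cN)\ge\sum_\ell\vartheta_\ell\otimes Y_\ell,\qquad
  \sum_\ell H(X_\ell,Y_\ell)\ge2^{-1/\delta}\gamma_\delta^{\,m}.
  \label{eq:inv}
\end{equation}
At the start, take one branch, with $\vartheta$ the initial state and $X=Y=1$.
We now show how to update a branch $(\vartheta,X,Y)$ at each kind of step.

\emph{A separable map.}
Let the Kraus operators be $K_k\otimes L_k$, and put $t_k=\Tr K_k\vartheta K_k^\dagger$.
Replace the branch by the branches
\[
  \bigl(K_k\vartheta K_k^\dagger/t_k,\ \ t_kL_kXL_k^\dagger,\ \ t_kL_kYL_k^\dagger\bigr),
  \qquad t_k>0 .
\]
The two operator inequalities in \eqref{eq:inv} are preserved, because the map is positive.
Multiplying $\sum_kK_k^\dagger K_k\otimes L_k^\dagger L_k=I$ by $\vartheta\otimes I$ and tracing out
the sender gives $\sum_kt_kL_k^\dagger L_k=I$.
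By Lemma~\ref{lem:H}(ii), the sum of the values of $H$ does not decrease.

\emph{A use of the channel.}
Now $\vartheta$ is a state of $R_{m+1}A$. Let $\tau$ be its marginal on $A$, and put $t_x=\Tr G_x\tau$.
Replace the branch by the branches
\[
  \bigl(\Tr_A[(I\otimes G_x)\vartheta]/t_x,\ \ 2^at_x\,\rho_x\otimes X,\ \ 2^bt_x\,\sigma_x\otimes Y\bigr),
  \qquad t_x>0 .
\]
By Definition~\ref{def:common}, the operator inequalities hold with $m+1$ in place of $m$.
Let $H_{ij}$ and $w_{ij}$ refer to the pair $(X,Y)$. They do not depend on $x$, so
Lemma~\ref{lem:H}(iii) gives
\[
  \sum_xt_x\,H(2^a\rho_x\otimes X,\,2^b\sigma_x\otimes Y)
  =\sum_{i,j}H_{ij}\,\Tr\tau\,\Gamma_{\delta,w_{ij}}
  \ge\gamma_\delta\,H(X,Y).
\]
This proves \eqref{eq:inv}.

After $n$ uses, let $T$ be the final test, which may act jointly on both parties.
By \eqref{eq:inv} and Lemma~\ref{lem:H}(i),(iii),
\[
  2^{an}\alpha_n+2^{bn}\beta_n
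  \ge\sum_\ell\Bigl(\Tr(\vartheta_\ell\otimes X_\ell)(I-T)+\Tr(\vartheta_\ell\otimes Y_\ell)T\Bigr)
  \ge\sum_\ell H(X_\ell,Y_\ell)\ge2^{-1/\delta}\gamma_\delta^{\,n}.
\]
This is \eqref{eq:lower}, and it implies $C^{\bbA^{\sep}}(a,b)\le-\log\gamma_\delta$.
As $\delta\to0$, the operators $\Gamma_{\delta,w}$ converge to $\Gamma_{0,w}$ uniformly in $w$.
Hence $\gamma_\delta\to\gamma_0$, which gives \eqref{eq:exponent}.
\end{proof}

When the sender has no quantum memory, no common component is needed.

\begin{lemma}
\label{lem:nomemory}
If $Q_{1,w}(\cM(\tau),\cN(\tau))\ge\gamma\ge0$ for all states $\tau$ on $A$ and all $w\in[0,1]$,
then every strategy in $\bbA_n^{c,0}$ satisfies $\alpha_n+\beta_n\ge\frac12\gamma^n$.
\end{lemma}

\begin{proof}
Repeat the preceding proof with $\delta=1$ and $a=b=0$.
Before a use of the channel, $\vartheta$ is now a state of $A$ alone, so the branch can be replaced by
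the single branch $(1,\cM(\vartheta)\otimes X,\cN(\vartheta)\otimes Y)$.
By Lemma~\ref{lem:H}(iii), its value of $H$ is at least $\gamma H(X,Y)$.
\end{proof}

\section{Proof of Lemma \ref{lem:dual}}
\label{app:dual}
On the external direct sum $V=V_0\oplus V_0\oplus V_1$, let $J$ be the Hermitian operator with quadratic form
\[
  (\xi,\xi',\eta)\mapsto\kappa(\xi,\xi',\eta)-\lambda\|\xi+\eta\|^2 .
\]
For an operator $\Omega$ on $V$, let $\Omega_{11}$ and $\Omega_{22}$ be its diagonal blocks on the two
copies of $V_0$. We first show that
\begin{equation}
  \Omega\ge0\ \text{ and }\ \Omega_{11}\ge\Omega_{22}\quad\Longrightarrow\quad\Tr J\Omega\ge0 .
  \label{eq:primal}
\end{equation}
Purify $\Omega$ to a vector $(\xi,\xi',\eta)\in V\otimes R$.
Regard $\xi$ and $\xi'$ as matrices $X$ and $X'$, so that
$X'X'^\dagger=\Omega_{22}\le\Omega_{11}=XX^\dagger$.
By Douglas's lemma \cite{Douglas}, this inequality implies $X'=XW$ for some $W$ with $\|W\|\le1$.
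Thus $\xi'=Z\xi$ for the contraction $Z=W^{T}$ on $R$, and \eqref{eq:hyp} gives
$\Tr J\Omega=\kappa(\xi,Z\xi,\eta)-\lambda\|\xi+\eta\|^2\ge0$.

Minimizing $\Tr J\Omega$ under the two constraints in \eqref{eq:primal} is therefore a semidefinite
program with value $0$. It is strictly feasible, as $\Omega=2I\oplus I\oplus I$ shows, so its dual is feasible.
That is, there is an operator $Y\ge0$ on $V_0$ with $J\ge Y\oplus(-Y)\oplus0$.
Explicitly, for all $\xi,\xi'\in V_0$ and $\eta\in V_1$,
\begin{equation}
  \bra\xi N_0\ket\xi-\bra\xi Y\ket\xi+\bra{\xi'+\eta}N_1\ket{\xi'+\eta}+\bra{\xi'}Y\ket{\xi'}
  \ge\lambda\|\xi+\eta\|^2 .
  \label{eq:dual}
\end{equation}

Every vector of $A$ can be written uniquely as $\xi+\eta$ with $\xi\in V_0$ and $\eta\in V_1$.
Define $\widetilde Y\ge0$ on $A$ by $\bra{\xi+\eta}\widetilde Y\ket{\xi+\eta}=\bra\xi Y\ket\xi$,
and put $D_0:=N_0-\widetilde Y$. Then $D_0\le N_0$. Since $N_0\eta=0$,
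\[
  \bra{\xi+\eta}D_0\ket{\xi+\eta}=\bra\xi N_0\ket\xi-\bra\xi Y\ket\xi ,
\]
and this is nonnegative by \eqref{eq:dual} with $\xi'=\eta=0$.

Let $D_1$ be the shorted operator \cite{Anderson} of $S:=N_1+\widetilde Y=I-D_0$, defined by
\[
  \bra\psi D_1\ket\psi:=\min_{\zeta\in V_0}\bra{\psi+\zeta}S\ket{\psi+\zeta}.
\]
The right-hand side is the squared distance from $\sqrt S\,\psi$ to the subspace $\sqrt S\,V_0$,
so it is a positive semidefinite quadratic form. Clearly $D_1V_0=0$ and $D_1\le I-D_0$.
Hence $(D_0,D_1)$ is feasible in \eqref{eq:sdp}.

The last two terms on the left of \eqref{eq:dual} add up to $\bra{\xi'+\eta}S\ket{\xi'+\eta}$,
whose minimum over $\xi'$ is $\bra{\xi+\eta}D_1\ket{\xi+\eta}$.
Thus \eqref{eq:dual} gives $D_0+D_1\ge\lambda I$, and $\Lambda\ge\lambda$.
\hfill$\square$

\end{document}
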